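# An $\mathcal O(\epsilon^{-1/3})$ iteration-complexity bound for regular Gaussian programs over arbitrary convex cones

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider cone programs in $N$ variables whose constraint matrix is Gaussian, with a number of rows proportional to $N$, and whose other data are generated from a fixed primal-dual feasible point. The closed convex cone is arbitrary. An instance is called regular if it has a bounded optimal solution and the generating point is not nearly optimal on either side. We prove that, with probability at least $1-1/N$, the following holds. If the instance is regular, a variant of Nemirovski's prox-method reduces both infeasibilities and the duality gap to $\epsilon$ in $\mathcal O(\epsilon^{-1/3})$ iterations, for all $\epsilon$ down to order $(\log N/N)^{3/4}$. The constant depends on neither the cone nor the dimension. In the same range of $\epsilon$, no algorithm based on matrix-vector products attains a smaller exponent for the nonnegative orthant. The main tool is a Gaussian isoperimetric inequality for projections onto convex cones.

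**Keywords** Cone programming · primal-dual first-order methods · prox-method · average-case complexity · error bounds · Gaussian isoperimetry

**Mathematics Subject Classification** 90C25 · 90C60 · 65K05 · 60D05

## 1 Introduction

In [11], Lan, Lu and Monteiro showed that first-order methods solve the optimality conditions of a general cone program to accuracy $\epsilon$ in $\mathcal O(1/\epsilon)$ iterations. Their bound involves the norms of the data and of a solution, but not the dimension or the shape of the cone. In the worst case, the order $1/\epsilon$ cannot be improved even for linear equations [13]. Their experiments, however, use random instances: a random matrix is drawn, and the remaining data are computed from a chosen primal-dual feasible point. This raises the question of what replaces $1/\epsilon$ on such instances if one still insists on a bound valid for all cones.

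The faster rates known to us need more structure. Restarted primal-dual methods converge linearly on linear programming (LP) problems, at a rate governed by a Hoffman constant [2]. For other cones there are local linear rates under conditions such as strict complementarity [5,8], and bounds in terms of the geometry of level sets [18]. Xiong [17] proved a high-probability bound of $\tilde{\mathcal O}(N^{2.5}+N\log(1/\epsilon))$ iterations for Gaussian LPs with a planted optimal solution. Dimension-free average-case rates are known for unconstrained quadratics [14].

In this paper we answer the question for Gaussian matrices, in a conic version of one of Todd's models [16]. For regular instances and $\epsilon\ge C(\log N/N)^{3/4}$, we show that $\mathcal O(\epsilon^{-1/3})$ iterations suffice with high probability, whatever the cone. The cone need not be polyhedral, symmetric, or a product of small cones. We also prove a matching lower bound for the orthant, so that in this model no cone is harder than the cone of LP, up to a constant factor.

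For a product of small cones, the geometry near a solution can be examined block by block. For a general cone we use a new inequality instead (Theorem 3). It states that perturbing a Gaussian point by a relative amount $\theta$ destroys complementarity by an amount of order at least $\theta^3$. Its proof uses the chaining along a quarter circle by which Kindler and O'Donnell [9] treat noise sensitivity of sets. The new ingredient is a nuclear-norm estimate for Jacobians of projections (Lemma 1).

The remaining tools are classical. We use the Kac–Rice method [3], Gordon's theorem [7], which is standard in the study of random cone programs (see [1]), and restarts from averaged iterates, as in [2]. Our final correction phase imitates the proof of the open mapping theorem and resembles iterative refinement [6]. The lower bound conditions on past queries, as in [4].

Section 2 describes the model and states the results. Section 3 proves the isoperimetric inequality, and Section 4 derives an error bound from it. The method is analyzed in Section 5, and the lower bound is proved in Section 6. Section 7 lists some open questions.

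### 1.1 Notation

Throughout, $E$ is a Euclidean space of dimension $N$, $\mathcal K\subseteq E$ is a closed convex cone, and $\mathcal K^*$ is its dual cone. We write $\Pi_{\mathcal S}$ for the projection onto $\mathcal S$ and $\|\cdot\|_*$ for the nuclear norm. For $z\in E$, let
$$x(z):=\Pi_{\mathcal K}z,\qquad s(z):=x(z)-z .$$
Both maps are 1-Lipschitz, and $z\mapsto(x(z),s(z))$ is a bijection onto the orthogonal pairs in $\mathcal K\times\mathcal K^*$. The Jacobian $J(z)$ of $x(\cdot)$ exists almost everywhere, is symmetric, and satisfies
$$0\preceq J(z)\preceq I,\qquad J(z)s(z)=0,\qquad J(z)x(z)=x(z).\tag{1}$$

The letters $g,g',\gamma$ denote independent standard Gaussian vectors. The Gaussian width of a set $T$ is $\mathrm w(T):=\mathbb E\sup_{h\in T}\langle g,h\rangle$. We use two known facts.

**(G1)** [7] If $G$ is a standard Gaussian matrix with $n$ rows and $T$ is a set of unit vectors, then $\inf_{h\in T}\|Gh\|\ge\sqrt{n-1}-\mathrm w(T)-t$ with probability at least $1-e^{-t^2/2}$. If $G$ is $n\times N$ with $n\le N$, its singular values are within $\sqrt n+t$ of $\sqrt N$ with probability at least $1-2e^{-t^2/2}$.

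**(G2)** [15] If $f$ is a locally Lipschitz function of a standard Gaussian vector and $\Lambda\ge2$, then with probability at least $1-e^{-\Lambda}$,
$$|f-\mathbb Ef|\le C\sqrt\Lambda\,(\mathbb E\|\nabla f\|^\Lambda)^{1/\Lambda},$$
where $C$ is an absolute constant.

## 2 Random cone programming problems

Consider the pair of problems
$$\min\{\langle c,x\rangle: Ax=b,\ x\in\mathcal K\},\qquad \max\{\langle b,y\rangle: A^*y+s=c,\ s\in\mathcal K^*\},\tag{2}$$
where $A:E\to\mathbb R^m$. Fix $\delta\in(0,1/2]$ and $R\ge1$.

**Assumption 1** *We have $\delta N\le m\le(1-\delta)N$. In an orthonormal basis, $A$ has independent $\mathcal N(0,1/N)$ entries. Moreover, $b=Ax_0$ and $c=A^*y_0+s_0$, where $x_0\in\mathcal K$, $y_0\in\mathbb R^m$ and $s_0\in\mathcal K^*$ are deterministic and have norms at most $R$.*

The symbols $\kappa$ and $C$ denote small and large positive constants, which may change from line to line. They, and the constants in $\mathcal O(\cdot)$, depend only on $\delta$ and $R$. We always assume that $N$ exceeds such a constant. We set
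$$d:=N-m,\qquad L:=\ker A,\qquad \tau_0:=(\log N/N)^{1/4}.$$

A *triple* is a point $\omega=(x,y,s)\in\mathcal K\times\mathbb R^m\times\mathcal K^*$. Its residual is
$$\mathcal R(\omega):=(c-A^*y-s,\ Ax-b).$$
It is an *$\epsilon$-solution* if $\|\mathcal R(\omega)\|\le\epsilon$ and $|\langle c,x\rangle-\langle b,y\rangle|\le\epsilon$. Up to normalization, this is the termination criterion of [11].

A *solution* $\bar\omega=(\bar x,\bar y,\bar s)$ is a $0$-solution. Solutions correspond to orthogonal pairs in $\mathcal K\times\mathcal K^*$ with $\bar x-x_0\in L$ and $\bar s-s_0\in L^\perp$. In particular,
$$\langle x_0,\bar s\rangle+\langle\bar x,s_0\rangle=\langle x_0,s_0\rangle .\tag{3}$$
The two terms on the left are the objective errors of $x_0$ and of $y_0$. We call a solution *regular* if
$$\|\bar x\|,\ \|\bar s\|\le R,\qquad \langle x_0,\bar s\rangle,\ \langle\bar x,s_0\rangle\ge1/R .\tag{4}$$

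**Theorem 1** *Let $\mathcal K$ be any closed convex cone and let Assumption 1 hold. With probability at least $1-1/N$, the following is true. If (2) has a regular solution, then for every $\epsilon\in[C\tau_0^3,1]$ the method of Section 5, with parameters depending only on $\delta,R,\epsilon$, finds an $\epsilon$-solution in at most $C\epsilon^{-1/3}$ iterations. An iteration uses two products with each of $A$ and $A^*$, and two projections onto $\mathcal K$.*

The next result, proved in the Appendix, gives a checkable condition for regularity.

**Proposition 1** *In Assumption 1, let $x_0\in\operatorname{int}\mathcal K$ and $s_0\in\operatorname{int}\mathcal K^*$ satisfy $\|x_0\|,\|s_0\|\le M$ and $\langle x_0,s_0\rangle\ge1/M$. Suppose that for all $r\in(0,1]$ the sets*
$$T_r:=\{x\in\mathcal K:\|x\|\le1,\ \langle s_0,x\rangle\le r\},\qquad T_r^*:=\{s\in\mathcal K^*:\|s\|\le1,\ \langle x_0,s\rangle\le r\}$$
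*have width at most $M\sqrt{rN}$. If $R$ is large enough in terms of $\delta$ and $M$, then with probability at least $1-e^{-\kappa N}$ solutions exist and all of them are regular.*

The Appendix verifies this condition, for well-centered $x_0$ and $s_0$, in three cases: products of copies of a fixed proper cone, the semidefinite cone, and cones over convex bodies which, together with their polars, have width $\mathcal O(\sqrt N)$. Thus Theorem 1 applies to the instances in the following result, and its exponent is optimal.

**Theorem 2** *In Assumption 1, let $\mathcal K=\mathbb R^N_+$, $x_0=s_0=N^{-1/2}(1,\dots,1)$ and $y_0=0$. Let $\epsilon\in[C\tau_0^3,\kappa]$. A randomized algorithm that is given $b$ and $c$, and accesses $A$ through at most $\kappa\epsilon^{-1/3}$ products with $A$ or $A^*$, returns an $\epsilon$-solution with probability at most $3/N$.*

## 3 An isoperimetric inequality for convex cones

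Fix $\mu\in E$ and put $X(g):=x(\mu+g)$, $S(g):=s(\mu+g)$ and $\bar J:=\mathbb EJ(\mu+g)$. With $g_\theta:=g\cos\theta+g'\sin\theta$, define
$$\chi(\theta):=\mathbb E\langle X(g),S(g_\theta)\rangle,\qquad \chi_0:=\chi(\pi/2)=\langle\mathbb EX,\mathbb ES\rangle .$$
The function $\chi$ is nonnegative and vanishes at $0$.

**Theorem 3** *For every closed convex cone, every $\mu$ and every $\theta\in(0,1]$,*
$$\chi(\theta)\ge\theta^3\chi_0/120 .$$

The exponent is sharp: for a half-line and $\mu=0$, one has $\chi(\theta)=(\sin\theta-\theta\cos\theta)\chi_0$.

The proof rests on the following lemma. For $\sigma\in(0,1]$, let $X_\sigma(y)$, $S_\sigma(y)$ and $J_\sigma(y)$ be the expectations of $x(\cdot)$, $s(\cdot)$ and $J(\cdot)$ at the point $\mu+\sqrt{1-\sigma}\,y+\sqrt\sigma\,\gamma$. Put $\Psi(y):=\operatorname{tr}[J_\sigma(y)(I-J_\sigma(y))]$.

**Lemma 1** *For all $y,y'\in E$,*
$$\|J_\sigma(y)(I-J_\sigma(y'))\|_*\le\sigma^{-1}\langle X_\sigma(y),S_\sigma(y')\rangle+\tfrac12\big(\Psi(y)+\Psi(y')\big).$$

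*Proof.* The difference $X-S$ is affine. Gaussian integration by parts therefore gives
$$X(\sqrt{1-\sigma}\,y+\sqrt\sigma\gamma)=X_\sigma(y)+\sqrt\sigma J_\sigma(y)\gamma+\phi_y(\gamma),$$
$$S(\sqrt{1-\sigma}\,y+\sqrt\sigma\gamma)=S_\sigma(y)-\sqrt\sigma(I-J_\sigma(y))\gamma+\phi_y(\gamma),$$
with the same remainder $\phi_y$, which is orthogonal in $L^2$ to all affine functions of $\gamma$. The left-hand sides are orthogonal vectors, so
$$\mathbb E\|\phi_y\|^2=\sigma\Psi(y)-\langle X_\sigma(y),S_\sigma(y)\rangle\le\sigma\Psi(y).\tag{5}$$

Let $O$ be an orthogonal matrix. Evaluate the first expansion at $(y,\gamma)$ and the second at $(y',O\gamma)$. The resulting vectors lie in $\mathcal K$ and $\mathcal K^*$, so their expected inner product is nonnegative:
$$0\le\langle X_\sigma(y),S_\sigma(y')\rangle-\sigma\operatorname{tr}[J_\sigma(y)(I-J_\sigma(y'))O]+\mathbb E\langle\phi_y(\gamma),\phi_{y'}(O\gamma)\rangle .$$
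By (5), the last term is at most $\sigma(\Psi(y)+\Psi(y'))/2$. Maximizing the trace over $O$ gives the claim. ∎

*Proof of Theorem 3.* Define $H$ on $[0,1]$ by $H(\cos\theta)=\chi(\theta)$. The Hermite components of $X$ and $S$ of degree at least two coincide. Hence
$$H(r)=\chi_0-r\operatorname{tr}(\bar J-\bar J^2)+\sum_{k\ge2}a_kr^k,\qquad a_k\ge0 .$$
It follows that $\psi(\sigma):=-H'(1-\sigma)$ is nondecreasing and concave. Gaussian interpolation gives
$$-H'(\cos\theta)=\mathbb E\operatorname{tr}[J(\mu+g)(I-J(\mu+g_\theta))],$$
which means that $\psi(\sigma)=\mathbb E\Psi(g)\ge0$. Since $H(1)=0$, we obtain
$$\tfrac12\sigma\psi(\sigma)\le H(1-\sigma)\le\sigma\psi(\sigma),\qquad \psi(2\sigma)\le2\psi(\sigma)\ \text{ for }\sigma\le\tfrac12.\tag{6}$$

Now let $\sigma:=1-\cos\theta\le1/2$ and $n:=\lceil\pi/(2\theta)\rceil$. Put $y_i:=g_{i\pi/(2n)}$ for $0\le i\le n$. Consecutive points have correlation at least $1-\sigma$, and $H$ is nonincreasing, so
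$$\mathbb E\langle X_\sigma(y_i),S_\sigma(y_{i\pm1})\rangle\le H(1-2\sigma)\le4\sigma\psi(\sigma).$$
Lemma 1 and the identity $J-J'=J(I-J')-(I-J)J'$ then give
$$\mathbb E\|J_\sigma(y_i)-J_\sigma(y_{i+1})\|_*\le10\,\psi(\sigma).$$
The endpoints $y_0$ and $y_n$ are independent. By (6) and the triangle inequality,
$$\chi_0\le\psi(1)=\mathbb E\operatorname{tr}[J_\sigma(y_0)(I-J_\sigma(y_n))]\le\psi(\sigma)+\mathbb E\|J_\sigma(y_0)-J_\sigma(y_n)\|_*\le(1+10n)\psi(\sigma).$$
Finally, $\chi(\theta)\ge\sigma\psi(\sigma)/2$, while $\sigma\ge0.45\,\theta^2$ and $1+10n\le27/\theta$. ∎

## 4 An error bound for random cone programs

Given a solution $\bar\omega$, define $\mathcal C(\omega):=\langle\bar s,x\rangle+\langle\bar x,s\rangle$, which is nonnegative on triples. This section proves the following result.

**Theorem 4** *Under Assumption 1, there are constants $C_0,C_1$ such that the following holds with probability at least $1-1/N$. We have $\|A\|\le2$, and every regular solution satisfies $\|\bar\omega\|\le C_0$ and*
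$$\|\omega-\bar\omega\|\le\rho+C_1\left(\frac{\|\mathcal R(\omega)\|}{\rho}+\frac{\mathcal C(\omega)}{\rho^2}\right)\tag{7}$$
*for all triples $\omega$ and all $\rho\in[C_1\tau_0,C_0]$.*

### 4.1 The distribution of the solution

The solution depends on $L$. We show that, at a cost polynomial in $N$, one may instead draw a Gaussian solution first and the subspace afterwards. The first lemma is stated in the generality needed in Section 6.

Let $W_1,W_2$ be orthogonal subspaces of dimension $k$, where $0\le k\le\delta N/2$, and let $W:=W_1+W_2$. Put $m':=m-k$, $d':=d-k$ and $N':=N-2k$. Let $L$ be uniform among the $d$-dimensional subspaces that contain $W_1$ and are orthogonal to $W_2$. Fix $x_1,s_1\in E$ and a unit vector $f\in W^\perp$. Let $(\zeta_1,\zeta_2,t)\in W_1\times W_2\times\mathbb R$ be independent of $L$, with density at most $D$. Call $z$ a *root* if
$$x(z)-x_1-\zeta_2\in L,\qquad s(z)-s_1-\zeta_1-tf\in L^\perp .$$

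For any $z$, put $u=u(z):=\Pi_{W^\perp}(x(z)-x_1)$. If $\langle u,f\rangle\ne0$, let $v=v(z)$ be the unique vector of the form $\Pi_{W^\perp}(s(z)-s_1)-t'f$ that is orthogonal to $u$. At a root we have $t'=t$, $u\in L$ and $v\in L^\perp$. Set
$$\alpha:=\|u\|/\sqrt{m'},\qquad\beta:=\|v\|/\sqrt{d'} .$$
Let $\Pr_z$ be the uniform law on the subspaces $L$ as above that also satisfy $u\in L$ and $v\in L^\perp$. With $J_i$ the eigenvalues of $J(z)$, let
$$\nu(z):=\sum_{|I|=m}\ \prod_{i\in I}J_i\prod_{i\notin I}(1-J_i)\le1 .$$

**Lemma 2** *Let $\mathcal B$ be a Borel set of pairs $(z,L)$ with $\langle u,f\rangle\neq0$ and $v\ne0$, and let $\mathcal B_z$ denote its sections. The probability that some root satisfies $(z,L)\in\mathcal B$ is at most*
$$7ND\int\frac{\|u\|\|v\|}{|\langle u,f\rangle|}\,(2\pi e)^{-N'/2}\alpha^{-m'}\beta^{-d'}\,\nu(z)\,{\Pr}_z(\mathcal B_z)^{1/2}\,dz .\tag{8}$$

*Proof.* Write $L=W_2^\perp\cap\ker G$, where the $m'$ rows of $G$ are independent standard Gaussian vectors in $W^\perp$. The roots in question correspond to the zeros $(z,y)$, with $0\ne y\in\mathbb R^{m'}$, of
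$$\Phi(z,y):=\Big(\Pi_{W_2}(x(z)-x_1)-\zeta_2,\ \ Gu,\ \ \Pi_{W_2^\perp}(s(z)-s_1)+G^Ty-\zeta_1-tf\Big).$$
This map is locally Lipschitz in $(z,y)$. It is affine in the random parameter $(G,\zeta_1,\zeta_2,t)$, with surjective linear part. Hence the probability is at most
$$\iint p_{z,y}\ \mathbb E\big[\,|\det\Phi'|\,1_{\mathcal B}\ \big|\ \Phi(z,y)=0\big]\,dy\,dz,\tag{9}$$
where $p_{z,y}$ is the density of $\Phi(z,y)$ at $0$.

To justify (9), partition the $(z,y)$-space according to which maximal square submatrix $\Theta$ of the linear part is invertible. With the other parameters fixed, $\Phi=0$ expresses the corresponding parameters as a locally Lipschitz function of $(z,y)$, whose derivative is $-\Theta^{-1}\Phi'$. Apply the area formula to this function and integrate over the other parameters.

The vectors $Gu$ and $\Pi_{u^\perp}G^Ty$ are independent Gaussians. Given $Gu$, the component of the last block of $\Phi$ along $u$ is determined by $t$. Therefore
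$$p_{z,y}\le D\,\frac{\|u\|}{|\langle u,f\rangle|}\,(2\pi)^{-(m'+N'-1)/2}\|u\|^{-m'}\|y\|^{1-N'}e^{-\|v\|^2/(2\|y\|^2)} .$$
Condition on $\Phi=0$. After a rotation of $\mathbb R^{m'}$, one row of $G$ is $-v/\|y\|$ and the others are standard Gaussian in $W^\perp\cap u^\perp$. Thus $L$ has law $\Pr_z$.

Let $\tilde G$ be $G$ with an orthonormal basis of $W_2$ added as rows, written in an eigenbasis of $J=J(z)$. A Schur complement, the Cauchy–Binet formula and continuity in $J$ give
$$|\det\Phi'|=\left|\det\begin{pmatrix}\tilde GJ&0\\J-I&\tilde G^T\end{pmatrix}\right|=\sum_{|I|=m}\det(\tilde G_I)^2\prod_{i\in I}J_i\prod_{i\notin I}(1-J_i).$$
Each $\det(\tilde G_I)^2$ is the product of the squared distances of successive rows from the span of the earlier ones. Take the deterministic rows first. For a random row and a span of codimension $i$, the squared distance has second moment at most $i(i+2)$, and $i$ runs from $m'-1$ to $1$. So $\det(\tilde G_I)^2$ has $L^2$ norm at most $m'!\,\|v\|^2/\|y\|^2$. By the Cauchy–Schwarz inequality, the expectation in (9) is at most
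$$m'!\,\|v\|^2\|y\|^{-2}\,\nu(z)\,{\Pr}_z(\mathcal B_z)^{1/2}.$$

Polar coordinates give
$$\int\|y\|^{-N'-1}e^{-\|v\|^2/(2\|y\|^2)}dy=\frac{2\pi^{m'/2}}{\Gamma(m'/2)}\,2^{(d'-1)/2}\,\Gamma\!\left(\tfrac{d'+1}2\right)\|v\|^{-d'-1}.$$
By the duplication formula, the numerical factors multiply to $m'\,\Gamma(\frac{m'+1}2)\Gamma(\frac{d'+1}2)\pi^{-N'/2}$. Now (8) follows from $\Gamma(r+\frac12)\le\sqrt{2\pi}(r/e)^r$. ∎

Given $P,Q\in E$, we use the notation of Section 3 with $\mu=P-Q$. Set $U(g):=X(g)-P$ and $V(g):=S(g)-Q$, so that $U-V=g$. For $2\le\Lambda\le N$, put $\eta:=\sqrt{\Lambda N}$. Call $g$ *balanced* if $\|U\|^2-m$, $\|V\|^2-d$ and $\langle U,V\rangle$ are all at most $\eta$ in absolute value.

**Lemma 3** *If the balanced vectors have Gaussian measure greater than $2e^{-\Lambda}$, then*
$$\operatorname{tr}\bar J=m+\mathcal O(\eta),\qquad\|\mathbb EU\|^2=\chi_0+\mathcal O(\eta).\tag{10}$$

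*Proof.* A balanced vector exists and $U$ is 1-Lipschitz, so $\|U(g)\|\le C\sqrt N+\|g\|$ for all $g$. By (G2), there is a balanced vector at which both $\langle U,g\rangle$ and $\|U\|^2$ are within $C\eta$ of their means. Hence both means equal $m+\mathcal O(\eta)$. The first mean is $\operatorname{tr}\bar J$. Expanding $\mathbb E\langle X,S\rangle=0$ gives $\mathbb E\|X-\mathbb EX\|^2=\operatorname{tr}\bar J-\chi_0$. Subtracting this from $\mathbb E\|U\|^2$ proves the second claim. ∎

We now take $k=0$, $x_1=x_0$, $s_1=0$ and $f=s_0/\|s_0\|$. For a regular solution, (4) shows that $\|\bar x-x_0\|$ and $\|\bar s-s_0\|$ lie in $[R^{-2},2R]$. Therefore
$$\bar\lambda:=\frac{\|\bar x-x_0\|/\sqrt m}{\|\bar s-s_0\|/\sqrt d}\in[\kappa,C].$$

**Proposition 2** *There is a finite family of sets $Z_{a,\ell}\subseteq E$, indexed by numbers with $a\sqrt N,\ \ell\in[\kappa,C]$, that has the following properties. Write $P=x_0/a$, $Q=\ell s_0/a$ and $z=a(P-Q+g)$.*

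*a) If $z\in Z_{a,\ell}$, then $g$ is balanced, $\|X\|,\|S\|\le C\sqrt N$, and $\langle S,P\rangle,\langle X,Q\rangle\ge\kappa N$. Moreover, $u(z)/a$ and $v(z)/a$ are within distance $1$ of $U$ and $V$.*

*b) For any Borel set $\mathcal B$, the probability that some regular solution has $(\bar x-\lambda\bar s,L)\in\mathcal B$ for all $\lambda\in[\bar\lambda/2,2\bar\lambda]$ is at most*
$$CN^7\max_{a,\ell}\ \mathbb E_g\big[1_{Z_{a,\ell}}(z)\,{\Pr}_z(\mathcal B_z)^{1/2}\big].$$

*Proof.* Draw $\lambda$, independently of $L$, uniformly from an interval $[\kappa,C]$ that contains all the intervals $[\bar\lambda/2,2\bar\lambda]$. Put $t=\lambda\|s_0\|$. For a regular solution, $z=\bar x-\lambda\bar s$ is a root with $u=\bar x-x_0$ and $v=\lambda(\bar s-s_0)$. It satisfies
$$\|z\|\le C,\qquad \|u\|,\|v\|,t'\in[\kappa,C],\qquad|\langle u,f\rangle|,\ \langle s(z),x_0\rangle,\ \langle x(z),s_0\rangle\ge\kappa .$$
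Given $L$ and the solution, it also satisfies $|\beta/\alpha-1|\le N^{-2}$ with probability at least $\kappa N^{-2}$.

Partition the set of all $z$ with these properties into $\mathcal O(N^4)$ cells $Z_{a,\ell}$, on which $|\alpha/a-1|\le N^{-2}$ and $|t'/\|s_0\|-\ell|\le N^{-2}$. On a cell, $U=u/a$ and $V=v/a+\mathcal O(N^{-3/2})$. This gives a), and also $\|g\|^2=N+\mathcal O(1)$. Consequently, on the cell, $(2\pi e)^{-N/2}\alpha^{-m}\beta^{-d}$ is at most $C$ times the density of $a(P-Q+g)$. Apply Lemma 2, sum over the cells, and divide by $\kappa N^{-2}$. ∎

### 4.2 Proof of the error bound

In this subsection $\Lambda=10\log N$, so that $\eta=\sqrt{10}\,\tau_0^2N$.

**Lemma 4** *Fix a cell $Z_{a,\ell}$ and $\theta\in[C\tau_0,\kappa]$. For all $z$ in the cell, apart from a set of $g$ of measure at most $Ce^{-\Lambda}$, the following holds with $\Pr_z$-probability at least $1-e^{-2\Lambda}$. For every $h\in E$,*
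$$x(z)+h\in\mathcal K,\quad\langle s(z),h\rangle\le\kappa\theta^3,\quad\|\Pi_{L^\perp}h\|\le\kappa\theta^2\quad\Longrightarrow\quad\|h\|\le C\theta .\tag{11}$$

*Proof.* We may assume that the cell has measure greater than $2e^{-\Lambda}$, so that (10) holds. On the cell,
$$\langle P,Q\rangle=\langle U,V\rangle+\langle S,P\rangle+\langle X,Q\rangle\ge\kappa N.$$
Also $P=\mathbb EX-\mathbb EU$ and $Q=\mathbb ES-\mathbb EU$, so $\langle P,Q\rangle\le\chi_0+C\sqrt N\|\mathbb EU\|$. Together with (10), this forces $\chi_0\ge\kappa N$. By Theorem 3,
$$\chi:=\chi(\theta)\ge\kappa\theta^3N .$$
The constants in the range of $\theta$ are chosen so that $\theta^4N+\theta\eta$ is a sufficiently small multiple of $\chi$. From now on we measure lengths in units of $a$, and write $u$ for $u(z)/a$. Then $\|u\|\le C\sqrt N$ and $\langle S,u\rangle\le-\kappa N$.

*Step 1: concentration.* Put $\sigma=1-\cos\theta$, $S'=S(g_\theta)$ and $\Delta=X(g_\theta)-X(g)$. Since $\Delta-(S'-S)=g_\theta-g$, we have
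$$\mathbb E\|\Delta\|^2=2\sigma\operatorname{tr}\bar J-2\chi,\qquad\mathbb E\langle\Delta,g\rangle=-\sigma\operatorname{tr}\bar J .$$
In particular, $\chi\le\theta^2N$. Exchangeability of $g$ and $g_\theta$ gives $\mathbb E\langle\Delta,U\rangle=-\frac12\mathbb E\|\Delta\|^2$.

By (1), the gradients of $\|\Delta\|^2$ and $\langle X,S'\rangle$ with respect to $(g,g')$ have norm at most $4\|g_\theta-g\|$. So (G2) shows that, with probability at least $1-Ce^{-\Lambda}$, we have $\|g_\theta-g\|\le C\theta\sqrt N$ and
$$\|\Delta\|^2\le2\sigma m-2\chi+C\theta\eta,\qquad\langle X,S'\rangle\le2\chi,\qquad|\langle\Delta,g\rangle|+|\langle\Delta,U\rangle|\le C\theta^2N .\tag{12}$$
Discard the vectors $g$ for which these estimates fail with conditional probability greater than $1/4$. They have measure at most $Ce^{-\Lambda}$. Fix a remaining point of the cell.

*Step 2: a short vector orthogonal to $u$.* Suppose that $g'$ satisfies the estimates of Step 1. Let
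$$\xi:=\Delta+\sigma g+\lambda S,$$
where $\lambda$ is chosen so that $\langle\xi,u\rangle=0$. By (12), $|\lambda|\le C\theta^2\le1$. Moreover $0\le\langle\Delta,S\rangle\le\|g_\theta-g\|^2$. Hence
$$\|\xi\|^2\le\|\Delta\|^2+C\theta^4N\le m\sin^2\theta-\chi .\tag{13}$$

*Step 3: a width estimate.* Let $\rho=M_1\theta\sqrt N$, with a constant $M_1\ge1$ chosen below, and let
$$T:=\{h:\ X+h\in\mathcal K,\ \|h\|=\rho,\ \langle S,h\rangle\le\chi\}.$$
For $h\in T$, write $h=h'+tu$ with $h'\perp u$. Taking the inner product with $S$ gives $|t|\|u\|\le C\|h'\|+C\theta^2\sqrt N$. Thus $\|h'\|\ge\kappa_1\rho$, where $\kappa_1$ does not depend on $M_1$.

We have $g'\sin\theta=\Delta+\sigma g-S'+S$ and $\langle S',X+h\rangle\ge0$. Therefore
$$\sin\theta\,\langle g',h\rangle\le\langle\xi,h'\rangle+(1-\lambda)\langle S,h\rangle+\langle S',X\rangle\le\|\xi\|\|h'\|+4\chi .$$
Take $M_1=16/\kappa_1$ and use (13). For all $h\in T$ we obtain
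$$\frac{\langle g',h'\rangle}{\|h'\|}\le\sqrt m-\frac{\chi}{4\sqrt N\sin^2\theta}+\frac{|\langle g',u\rangle|}{\kappa_1\|u\|}.$$
So the supremum of the left side over $T$ has median at most $\sqrt m-\kappa\theta\sqrt N+C$. This supremum is 1-Lipschitz in $g'$, so its mean is within $1$ of its median. Since $\theta\sqrt N$ is large, the set $\{h'/\|h'\|:h\in T\}$ has width at most $\sqrt m-\kappa\theta\sqrt N$.

*Step 4: conclusion.* Under $\Pr_z$, the space $L^\perp$ is spanned by $v$ and the $m-1$ rows of a standard Gaussian matrix $G$ on $u^\perp$. By (G1), with probability at least $1-3e^{-\kappa\theta^2N}\ge1-e^{-2\Lambda}$, every $h\in T$ satisfies
$$3\sqrt N\,\|\Pi_{L^\perp}h\|\ge\|Gh\|=\|Gh'\|\ge\kappa\theta\sqrt N\rho .$$
Suppose that a vector of length at least $\rho$ satisfied the hypotheses of (11), expressed in the present units. By convexity it could be shrunk to an element of $T$, which would violate this inequality. ∎

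*Proof of Theorem 4.* Lemma 4 also holds with $(\mathcal K,x,s,L)$ replaced by $(\mathcal K^*,s,x,L^\perp)$. Let $\mathcal B$ consist of the pairs $(z,L)$ for which either version of (11) fails for some dyadic $\theta\in[C\tau_0,\kappa]$. The bound in Proposition 2b) is then $\mathcal O(N^{-3}\log N)$. Outside this event, every regular solution satisfies both versions at $\bar x-\lambda\bar s$ for some $\lambda\in[\kappa,C]$.

Given $x\in\mathcal K$, shrink $h=x-\bar x$ until the hypotheses of (11) hold. This yields
$$\|x-\bar x\|\le C\left(\theta+\frac{\|\Pi_{L^\perp}(x-\bar x)\|}\theta+\frac{\langle\bar s,x\rangle}{\theta^2}\right),$$
and there is an analogous bound for $s\in\mathcal K^*$. After enlarging $C$, both bounds hold for all $\theta\in[C\tau_0,1]$.

By (G1), the singular values of $A$ lie in $[\kappa,2]$ with probability at least $1-e^{-\kappa N}$. In that case $\|\Pi_{L^\perp}(x-\bar x)\|$ and $\|\Pi_L(s-\bar s)\|$ are at most $C\|\mathcal R(\omega)\|$. Also
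$$\|y-\bar y\|\le C(\|s-\bar s\|+\|\mathcal R(\omega)\|),\qquad \|\bar y-y_0\|\le C\|\bar s-s_0\|.$$
Taking $\theta=\rho/C$ gives (7). ∎

## 5 A variant of the prox-method

For $w=(x,y)$, let $F(w):=(c-A^*y,\ Ax-b)$, and let $\Pi$ be the projection onto $\mathcal K\times\mathbb R^m$. The basic routine is the Euclidean prox-method [10,12], applied to $F+p$ for a constant vector $p$.

**Routine** $\mathrm{Prox}(w_0,p,k)$**:**

1) For $i=0,\dots,k-1$, compute
$$w_i'=\Pi\big(w_i-\tfrac14(F(w_i)+p)\big),\qquad w_{i+1}=\Pi\big(w_i-\tfrac14(F(w_i')+p)\big),$$
and define $s_i'\in\mathcal K^*$ by $4(w_i-w_{i+1})=F(w_i')+p-(s_i',0)$.
2) Return the average $\omega$ of the triples $(w_i',s_i')$ and the vector $r=4(w_0-w_k)/k$.

**end**

The method first restarts this routine with doubling lengths. It then runs it with halving lengths, and each of these runs cancels the residual left by the previous one.

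**Variant of the prox-method:**

0) Let integers $0\le j_0\le n$ be given. Set $\hat w=0$ and $r_{n+1}=0$.
1) For $j=j_0,\dots,n-1$, replace $\hat w$ by the $(x,y)$-part of the triple returned by $\mathrm{Prox}(\hat w,0,2^j)$.
2) For $j=n,n-1,\dots,j_0$, compute $(\omega_j,r_j)=\mathrm{Prox}(\hat w,16r_{j+1},2^j)$.
3) Return $\sum_j16^j\omega_j\big/\sum_j16^j$.

**end**

The total number of iterations is at most $3\cdot2^n$. We need two lemmas before proving Theorem 1. In both, we assume the event of Theorem 4, fix a regular solution, and write $\bar w=(\bar x,\bar y)$.

**Lemma 5** *The output $\omega=(w,s)$, $r$ of $\mathrm{Prox}(w_0,p,k)$ satisfies $\mathcal R(\omega)=r-p$ and*
$$\|w_k-\bar w\|^2+\tfrac k2\big(\mathcal C(\omega)+\langle p,w-\bar w\rangle\big)\le\|w_0-\bar w\|^2 .\tag{14}$$

*Proof.* The first claim follows by averaging the definition of $s_i'$. Since $s_i'$ is orthogonal to the $x$-part of $w_{i+1}$,
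$$\|w_i-\bar w\|^2-\|w_{i+1}-\bar w\|^2=\|w_i-w_{i+1}\|^2+\tfrac12\langle F(w_i')+p,w_{i+1}-\bar w\rangle+\tfrac12\langle s_i',\bar x\rangle .$$
The optimality condition for $w_i'$ and the bound $\|A\|\le2$ give
$$\|w_i-w_{i+1}\|^2+\tfrac12\langle F(w_i')+p,w_{i+1}-w_i'\rangle\ge a_1^2+a_2^2-a_1a_2\ge0,$$
where $a_1=\|w_i-w_i'\|$ and $a_2=\|w_{i+1}-w_i'\|$. The linear part of $F$ is skew-symmetric and $F(\bar w)=(\bar s,0)$. Hence $\langle F(w_i'),w_i'-\bar w\rangle=\langle\bar s,x_i'\rangle$. Summing over $i$ gives (14). ∎

Put $\rho_j:=C_02^{j_0-j}$.

**Lemma 6** *Let $j_0$ be a sufficiently large constant, and let $j\ge j_0$ satisfy $\rho_j\ge C_1\tau_0$. Suppose that $k=2^j$, $\|w_0-\bar w\|\le4\rho_j$ and $\|p\|\le512\rho_j/k$. Then*
$$\|\omega-\bar\omega\|\le2\rho_j,\qquad\|r\|\le128\rho_j/k,\qquad\mathcal C(\omega)\le1056\rho_j^2/k .$$

*Proof.* Let $t=\|\omega-\bar\omega\|/\rho_j$. By (14),
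$$k\,\mathcal C(\omega)/\rho_j^2\le32+512t,\qquad k\|r\|/\rho_j\le16+4\sqrt{16+256t}.$$
Insert these bounds into (7) with $\rho=\rho_j$, and note that $k\rho_j=C_02^{j_0}$. The result is $t\le1+C2^{-j_0}(1+t)$, with $C$ independent of $j_0$. Choose $j_0$ so that $C2^{-j_0}\le1/3$. Then $t\le2$, and all three claims follow. ∎

*Proof of Theorem 1.* Suppose that $\rho_n\ge C_1\tau_0$. Initially $\|\hat w-\bar w\|\le\rho_{j_0}$. Since $2\rho_j=4\rho_{j+1}$, Lemma 6 shows by induction that step 1 ends with $\|\hat w-\bar w\|\le4\rho_n$.

Lemma 6 also applies to every run of step 2, by downward induction. Indeed, its bound on $r_{j+1}$ gives $\|16r_{j+1}\|\le512\rho_j/2^j$.

We have $\mathcal R(\omega_j)=r_j-16r_{j+1}$, so the residuals telescope in step 3. The output $\omega$ therefore satisfies
$$\|\mathcal R(\omega)\|\le16^{j_0-n}\|r_{j_0}\|\le C16^{-n},\qquad\mathcal C(\omega)\le C\sum_{j\le n}16^{j-n}8^{-j}\le C8^{-n}.$$
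A direct calculation gives
$$\langle c,x\rangle-\langle b,y\rangle=\mathcal C(\omega)+\langle\bar w,\mathcal R(\omega)\rangle .\tag{15}$$
Hence $\omega$ is a $C8^{-n}$-solution. Take the least $n\ge j_0$ with $C8^{-n}\le\epsilon$. Then $2^n=\mathcal O(\epsilon^{-1/3})$, and the lower bound on $\epsilon$ ensures that $\rho_n\ge C_1\tau_0$. ∎

## 6 Optimality of the exponent

*Proof of Theorem 2.* We show that each query brings the span of the known vectors only slightly closer to the solution.

*Step 1: reduction to projection queries.* Write $A=(AA^*)^{1/2}B$. The matrix $AA^*$ is independent of $B$, and we reveal it. Given $L$, the restriction of $B$ to $L^\perp$ is a uniformly random isometry onto $\mathbb R^m$. It can be sampled gradually from an oracle for $\Pi_L$, with one query per product:

- To apply $B$ to a vector, query that vector. Assign to the new direction found in $L^\perp$ a random unit vector orthogonal to the earlier images.
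- To apply $B^*$ to a vector, query a random vector orthogonal to all known directions. Assign to the new direction found in $L^\perp$ the normalized new part of the argument.

One more query produces $b$. It therefore suffices to consider algorithms that query $\Pi_L$, and we may fix their random bits.

After $k$ queries, let $W_1\subseteq L$ and $W_2\subseteq L^\perp$ be spanned by the components of the queries, and let $W=W_1+W_2$. We may assume that the next query is a unit vector $f\in W^\perp$. By rotational invariance, the conditional law of $L$ is the one in Lemma 2. We consider only $k\le1/\tau_0$.

*Step 2: a hidden perturbation.* Let $x_0'$ and $s_0'$ be obtained by adding independent $\mathcal N(0,N^{-6}I)$ vectors to $x_0$ and $s_0$. The algorithm does not see them. Let $\bar\omega$ solve the perturbed problem. With probability at least $1-2/N$, it is regular by Proposition 1, it satisfies (7), and $\bar z=\bar x-\bar s$ satisfies
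$$\sum_i\exp(-N\bar z_i^2/\tau^2)\le C\tau N\qquad\text{for all }\tau\ge\tau_0.\tag{16}$$
For (16), apply Proposition 2b) and Chernoff's bound at dyadic $\tau\le1$. Under the Gaussian laws of that proposition, the terms are independent, lie in $[0,1]$, and have mean $\mathcal O(\tau)$.

Put
$$u_k=\Pi_{W^\perp}(\bar x-x_0'),\qquad v_k=\Pi_{W^\perp}(\bar s-s_0'),\qquad t_k=\max\{\|u_k\|,\|v_k\|\}.$$
Since $u_k\in L$,
$$\|u_{k+1}\|^2=\|u_k\|^2-\langle u_k,f\rangle^2/\|\Pi_Lf\|^2 .\tag{17}$$
Moreover, $\|\Pi_Lf\|^2=d/N+o(1)$ with probability at least $1-N^{-2}$.

*Step 3: the progress of one query.* We claim that there is $\kappa_2\in(0,\delta/2]$, depending only on $\delta$, with the following property. For any fixed $\kappa_3\in(0,1)$, outside the failure event of Step 2 and an event of probability $N^{-2}$, the inequalities $\|u_k\|,\|v_k\|\ge\kappa_3^{k+1}$ imply
$$\langle u_k,f\rangle^2\le\min\{C(t_k+\tau_0),\ d/N-\kappa_2\}\,\|u_k\|^2 .\tag{18}$$

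Condition on the first $k$ answers, and on the perturbation except for $\Pi_{W_2}x_0'$, $\Pi_{W_1}s_0'$ and $\langle f,s_0'\rangle$. Lemma 2 then applies with $D=N^{3(2k+1)}$. For the orthant, $\nu(z)$ is the indicator that $z$ has exactly $m$ positive entries.

Consider the points $z$ with $\|z\|\le C$ and $\kappa_3^{k+1}\le\|u\|,\|v\|\le C$ that satisfy (16) and violate (18). For them, $|\langle u,f\rangle|\ge\kappa\sqrt{\tau_0}\|u\|$. The vector $(\alpha,\beta,x(z)-u,s(z)-v)$ ranges over a bounded subset of an affine space of dimension $4k+3$. Partition this subset into cells of diameter $\kappa_3^{k+1}N^{-5}$. There are at most $\exp(C\tau_0^{-2})$ cells.

For a cell with center $(a,a',\hat x,\hat s)$, put $P=\hat x/a$ and $Q=\hat s/a'$. Change variables by
$$x(z)/a-s(z)/a'=\mu+g,\qquad\mu=P-Q .$$
Where $\nu=1$, we have $dz=a^m(a')^d\,dg$. On the cell, $U=u/\alpha+\mathcal O(1/N)$ and $V=v/\beta+\mathcal O(1/N)$. Hence $\|g\|^2\le N+\mathcal O(1)$, and the contribution of the cell to (8) is at most $\exp(C\tau_0^{-2})$ times the Gaussian measure of its image.

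Let $\Lambda$ be a large multiple of $\tau_0^{-2}$. Then $\eta=o(\tau_0N)$, and the image consists of balanced vectors. It suffices to show that its measure is $\mathcal O(e^{-\Lambda})$, so we may assume (10). By (G2), outside a set of measure $2e^{-\Lambda}$,
$$\langle U,f\rangle^2\le\chi_0+C\eta,\qquad2^{-1/2}\sum_ie^{-\mu_i^2/4}\le\sum_ie^{-(\mu_i+g_i)^2/2}+C\eta .\tag{19}$$

We bound $\chi_0$ in two ways. We have $\chi_0=\sum_i\varphi(\mu_i)$, where
$$\varphi(t)=\mathbb E(t+g_1)_+\ \mathbb E(t+g_1)_-\le Ce^{-t^2/4}.$$
If a point of the image satisfies (19), then (16) gives $\chi_0\le C(t_k+\tau_0)N$.

Next let $q(t)=\Pr(t+g_1>0)$. The positive part is not affine, so (5) with $\sigma=1$ gives $\varphi<q(1-q)$ everywhere. As $t\to\pm\infty$, $q(t)$ stays away from $m/N$. By compactness,
$$(q-m/N)^2+q(1-q)-\varphi\ge2\kappa_2\quad\text{on }\mathbb R$$
for some $\kappa_2$ depending only on $\delta$. Sum this over the $\mu_i$ and use $\sum_iq(\mu_i)=\operatorname{tr}\bar J=m+\mathcal O(\eta)$. The result is $\chi_0\le md/N-2\kappa_2N+\mathcal O(\eta)$.

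Since $\|U\|^2=m+\mathcal O(\eta)$, the two bounds show that (19) implies (18). So the image lies in the exceptional set of (19), and the claim is proved.

*Step 4: conclusion.* By symmetry, the claim also holds for $v_k$, with $m$ in place of $d$. Take $\kappa_3=\min\{R^{-2},\sqrt{\kappa_2/2}\}$. By (17), (18) and induction, each query multiplies $\|u_k\|^2$ and $\|v_k\|^2$ by at least
$$\max\{1-C(t_k+\tau_0),\ \kappa_2/2\}.$$
Hence $1/t_{k+1}\le1/t_k+C$ as long as $t_k\ge\tau_0$. This gives $t_k\ge\kappa/(k+1)$ for $k\le\kappa/\tau_0$. All the exceptional events together have probability at most $3/N$.

Let $\omega=(x,y,s)$ be the output, and append $x-x_0$ and $s-s_0$ as two last queries. Then $\|\omega-\bar\omega\|\ge t_k-N^{-2}$.

On the other hand, suppose that $\omega$ is an $\epsilon$-solution. Its residual and gap in the perturbed problem are at most $\epsilon+CN^{-2}(1+\|\omega\|)$. Then (15) and (7), with $\rho=\epsilon^{1/3}$, give $\|\omega-\bar\omega\|\le C\epsilon^{1/3}$. The two bounds are incompatible when $k$ is at most a small multiple of $\epsilon^{-1/3}$. ∎

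## 7 Concluding remarks

For regular Gaussian instances and $\epsilon\ge C(\log N/N)^{3/4}$, we have shown that $\epsilon^{-1/3}$ is the best order of complexity valid for all closed convex cones. Three restrictions remain.

First, the lower limit on $\epsilon$ comes from the concentration estimates (12), and we do not know how far it can be reduced. Second, Lemma 2 relies on rotational invariance, so the sparse matrices in the experiments of [11] are not covered. Third, condition (4) excludes models in which $(x_0,s_0)$ is itself optimal, such as that of [17].

It would also be of interest to find the best constant in Theorem 3.

## Appendix

*Proof of Proposition 1.* Solutions exist by Slater's condition. Let $T$ be a compact set containing $0$. Apply (G1) to the normalized points of $T$ of norm greater than $2\mathrm w(T)/\sqrt m$. It shows that, with probability at least $1-e^{-\kappa N}$, none of them lies in $L$.

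Suppose that $\|\bar x\|\ge R_1$. By (3), $\langle\bar x,s_0\rangle\le M^2$. So $(\bar x-x_0)/\|\bar x\|$ lies in $L$ and in the set $T_{M^2/R_1}-[0,1]x_0$, whose width is at most $M^2\sqrt{N/R_1}+M$. For large $R_1$ this vector has norm at least $1/2$, a contradiction. Thus $\|\bar x\|<R_1$.

Suppose next that $\langle\bar x,s_0\rangle\le r$. Then $\bar x-x_0$ lies in $L$ and in $R_1T_r-[0,1]x_0$. Its norm is therefore at most $2(R_1M\sqrt{rN}+M)/\sqrt m$. For small $r$, this contradicts $\langle x_0-\bar x,s_0\rangle\ge1/M-r$. The same arguments apply to $\bar s$. ∎

The hypotheses of Proposition 1 hold with $M$ independent of $N$ in the following cases.

*Example 1* Let $\mathcal K$ be a product of copies of a fixed proper cone $\mathcal K_0$. Let the blocks of $\sqrt Nx_0$ and $\sqrt Ns_0$ lie in fixed compact subsets of $\operatorname{int}\mathcal K_0$ and $\operatorname{int}\mathcal K_0^*$. Then $\|x\|_1=\mathcal O(r\sqrt N)$ on $T_r$ and $T_r^*$. The width bound follows from
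$$\langle g,x\rangle\le t\|x\|_1+\|(|g|-t)_+\|,\qquad (|g_i|-t)_+\le g_i^2/(4t),$$
with $t=r^{-1/2}$.

*Example 2* Let $\mathcal K$ be the cone of $n\times n$ positive semidefinite matrices. Let the eigenvalues of $\sqrt nx_0$ and $\sqrt ns_0$ lie in a fixed compact subset of $(0,\infty)$. Then $\|x\|_*=\mathcal O(r\sqrt n)$ on $T_r$ and $T_r^*$. The expected spectral norm of $g$ is $\mathcal O(\sqrt n)$, so both widths are $\mathcal O(r\sqrt N)$.

*Example 3* Let $\mathcal K=\{(t,\xi):t\ge0,\ \xi\in t\Omega\}$ and $x_0=s_0=(1,0)$. Here $\Omega$ is any convex body, with $0$ in its interior, such that $\Omega$ and its polar have width $\mathcal O(\sqrt N)$. Then $T_r\subseteq[0,r]\times r\Omega$, and similarly for $T_r^*$, so both widths are $\mathcal O(r\sqrt N)$.
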